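# Ten Priority Levels Suffice to Stabilize Backbone-Based Multiple-Ring Networks at Any Utilization below One

Claude

*Autonomous unpublished manuscript*

**Abstract.** A single ring has bounded delays under arbitrary multiplexing whenever every utilization is below one. This property is lost when $k$ peripheral rings are attached to a backbone ring. We ask how many fixed priority levels restore it, when each leaky-bucket flow keeps one level along a single path, nodes offer strict rate-latency service curves, and multiplexing within a level is arbitrary. First, we prove that two levels, chosen from the paths alone, suffice if the backbone contains a slowest node of the network. Second, we consider a uniform backbone that is faster, by any fixed factor, than equal-rate peripheral rings of at least three nodes. In the fluid model and for large $k$, the best assignment based on paths alone then uses $\lceil\log_2k\rceil$ levels, to within one. Finally, we show that knowing the flow rates removes the dependence on $k$. Ten levels suffice for arbitrary node rates and ring sizes, and six suffice if each peripheral ring has a single rate.

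**Index Terms:** Network Calculus, multiple-ring networks, cyclic dependencies, Fixed Priority multiplexing, priority assignment, stability condition.

## I. Introduction

Large real-time ring networks can be divided into peripheral rings that exchange data over a backbone ring. This shortens paths and confines local traffic. Amari and Mifdaoui [1] analyzed this architecture with their Pay Multiplexing Only at Convergence points (PMOC) approach. Their model groups flows into Fixed Priority (FP) levels and allows arbitrary multiplexing within a level.

The first requirement for such a network is stability, i.e., the existence of finite backlog and delay bounds. For one ring, utilizations below one are enough [3], [4]. With several rings, a backlog can be duplicated where paths separate, and the copies can meet again on the backbone. The network may then be unstable, whatever analysis method is used.

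Existing guarantees restrict the load, restrict the routes or add regulators. However, the model of [1] has another degree of freedom, which is treated there as an input: the level of each flow. One level per flow always gives stability, but hardware offers few levels. We therefore ask: *how many priority levels does a multiple-ring network need in order to be stable at every utilization below one?* To our knowledge, this question has not been studied.

Our contributions, for the model of Section III, are as follows.

- **Slow backbone.** If the backbone contains a slowest node, two levels suffice, and the level of a flow depends only on its path (Theorem 3). This covers equal-rate networks, for which one level is in general not enough.
- **Fast backbone.** Suppose that the peripheral rings have a common rate and at least three nodes each, and that the backbone is $\kappa$ times faster. For every fixed $\kappa>1$ and large $k$, the best path-based assignment uses $\lceil\log_2k\rceil$ levels, to within one (Theorem 4). The lower bound comes from fluid trajectories with unbounded backlog.
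- **Known traffic.** If the assignment may depend on the flow rates, ten levels suffice for any number of rings, any ring sizes and any node rates (Theorem 5). If each peripheral ring has a single rate, six suffice (Theorem 6), which fits within the eight levels of IEEE 802.1Q.

Sections II and III give the background and the model. Section IV reviews conventional methods. Section V treats assignments that ignore the traffic, and Section VI those that use it. The two longer proofs are in the appendices.

## II. Network Calculus Background

We use the framework of [2]. Cumulative functions are non-decreasing, left-continuous and null for $t\le0$. A function $A$ is $(\sigma,\rho)$-constrained if $A(t)-A(s)\le\sigma+\rho(t-s)$ for all $s\le t$.

A node offers the strict service curve $\beta_{R,T}(t)=R[t-T]^+$ if it outputs at least $\beta_{R,T}(t-s)$ during every interval $]s,t]$ throughout which it is backlogged. This is only a lower bound, so a node may also serve data instantaneously.

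We rely on two known results.

**Theorem 1 (Stability of the Ring)** [4, Th. 6]. *Consider a unidirectional ring under arbitrary multiplexing, with strict rate-latency service curves and leaky-bucket flows that cross each node at most once. If the total flow rate at each node is smaller than its service rate, then all backlogs are bounded.*

This includes a tandem, which is a ring with an unused link.

**Theorem 2 (Left-over Service Curve under FP)** [5], [1, Cor. 1]. *Consider a non-preemptive FP node with strict service curve $\beta_{R,T}$ and maximum packet length $L$. If the total input of the levels with priority over level $p$ is $(\sigma,\rho)$-constrained, with $\rho<R$, then level $p$ receives a strict rate-latency service curve of rate $R-\rho$ and latency $(RT+\sigma+L)/(R-\rho)$.*

A $(\sigma,\rho)$-constrained flow whose backlog upstream of a node never exceeds $Q$ is $(\sigma+Q,\rho)$-constrained at that node. Hence stability can be proved **level by level**. Once the higher levels have bounded backlogs, the next level can be studied alone, with their rates subtracted from the node rates.

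## III. System Model

As in [1], nodes are output ports, and the output of a flow at one node is its input at the next.

- **Topology.** There are $k\ge2$ unidirectional peripheral rings. Ring $j$ has nodes $(j,1),\dots,(j,M_j)$, where $(j,1)$ leaves gateway $j$ and $(j,M_j)$ leads back to it. Backbone node $b_j$ leads from gateway $j$ to gateway $j+1$, modulo $k$. We number the gateways so that **$b_k$ is a slowest backbone node**.

- **Paths.** A *local* flow crosses at most $M_j$ cyclically consecutive nodes of one ring $j$. An *inter-ring* flow from ring $i$ to ring $j\ne i$ has a path of the form
$$(i,x),\dots,(i,M_i),\quad b_i,\dots,b_{j-1},\quad (j,1),\dots,(j,y).$$
We call these three parts its *legs*. The flow is *forward* if $i<j$ and *backward* if $i>j$. The backward flows are exactly those that cross $b_k$.

- **Flows.** Flow $f$ has a $(\sigma_f,\rho_f)$-constrained source function $A_f$, with $\rho_f>0$. Its input and output at node $n$ are $A_f^n$ and $D_f^n$. For a set $G$ of flows, $\rho(G)$ is its total rate and $G^n$ is the subset crossing $n$.

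- **Nodes.** Node $n$ offers the strict service curve $\beta_{R^n,T^n}$ and applies FP multiplexing. Each flow has one level for its whole path, and $0$ is the highest level. Multiplexing within a level is arbitrary, and each flow keeps its own order.

- **Load.** The traffic is *locally stable*: the total rate crossing each node $n$ is strictly smaller than $R^n$.

**Definition 1.** An assignment of levels *stabilizes* the network if all backlogs are bounded, uniformly over time and over admissible trajectories.

Delays are then bounded too, since leaky-bucket inputs and local stability bound the backlogged periods of each node.

**Definition 2.** Fix the topology and the node rates. An *oblivious plan* is a map from paths to levels that stabilizes every locally stable set of flows.

Our stability results hold for all bursts, latencies and maximum packet lengths. Our instability results use fluid traffic ($L=0$) and the instantaneous service that strict service curves allow.

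## IV. Conventional Stabilization Methods and Limitations

### A. Restricting the Load

Time Stopping [6], the hop-count condition of [7], PMOC [1] and the tree decompositions of [4] give sufficient conditions on the rates. Li, Bettati and Zhao [8] give a stability condition for static priority networks and also study priority assignment.

Without a suitable choice of priorities, some restriction is unavoidable. Interconnected cycles are known to cause instability in adversarial queueing [9], [10], and Section V-A gives an example in the present model.

### B. Breaking the Cycles

Turn prohibition and related methods [11], [12] remove cyclic dependencies by changing routes. In our topology, there is only one route between two stations. Regulators [13] also remove the dependencies, but they need additional hardware.

The closest techniques come from deadlock-free routing. There, a ring is cut at a dateline [14], and paths are distributed among acyclic layers [15]. We now derive what this approach gives here.

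Call a set of flows *safe* if, alone in the network and in one level, it has bounded backlogs whenever it is locally stable. By the level-by-level argument, a safe set is stable at any level, provided the levels above it are stable.

Call a set of inter-ring flows *separated* if each ring $j$ has a position $x_j\in\{0,\dots,M_j\}$ such that, within ring $j$, the flows to $j$ use only positions $x\le x_j$ and the flows from $j$ use only positions $x>x_j$. In particular, a set is separated if no ring is both a source and a destination.

**Lemma 1 (Safe Sets).** *Any set of local and forward flows is safe. Any separated set is safe.*

*Proof.* We divide the nodes into an ordered list of blocks. In the first case, the list is
$$\text{ring }1,\ b_1,\ \text{ring }2,\ b_2,\ \dots,\ \text{ring }k,\ b_k.\tag{1}$$
In the second case, it consists of the segments $\{(j,x):x>x_j\}$, then the backbone, then the segments $\{(j,x):x\le x_j\}$.

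Each block is a ring or a tandem, and each flow visits blocks in increasing order. If the preceding blocks have bounded backlogs, the inputs of a block are leaky-bucket constrained with their original rates. Theorem 1 then bounds its backlogs, and we conclude by induction. ∎

**Corollary 1.** *For any node rates, there is an oblivious plan with $\lceil\log_2k\rceil+1$ levels.*

*Proof.* Give one level to the local and forward flows. Classify a backward flow from $i$ to $j$ by the most significant bit in which $i-1$ and $j-1$ differ. This bit is $1$ at the source and $0$ at the destination, so each class is separated. ∎

### C. Discussion

If gateways may rewrite priorities, two levels are enough: demote each inter-ring flow when it enters its destination ring, and argue by blocks as above. Our question concerns the model of [1], where the level is a fixed attribute of the flow. There, Corollary 1 is the conventional baseline, and its number of levels grows with the network.

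## V. Traffic-Oblivious Priority Assignment

### A. Illustrative Example

We first show how four flows in one level can amplify a backlog. The trajectory repeats a cycle of phases at a growing scale, as in classical instability examples [17], [9].

**Lemma 2 (Unstable Configuration).** *Let $0<\delta\le1/4$, $\varepsilon=\delta^2/4$ and $\lambda>0$. Consider three nodes $b,p_1,p_2$ and a set of flows, all in one level, such that:*

- *for $i=1,2$, flow $u_i$ crosses $b$ and later $p_i$, flow $v_i$ crosses $p_i$ and later $b$, and neither crosses $p_{3-i}$;*
- *$u_1,u_2,v_2$ have rate $\lambda\delta$, while $v_1$ has rate $\lambda(1-\delta-\varepsilon)$ and a positive burst;*
- *every other flow, called a filler, crosses at most one of the three nodes;*
- *the rates of $b,p_1,p_2$, minus those of their fillers, are $\lambda(1+2\delta),\lambda,\lambda$.*

*Then some fluid trajectory has unbounded backlog.*

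*Proof.* Choose the data unit so that $\lambda=1$. Call a node *transparent* when it forwards everything instantaneously. All nodes other than $b,p_1,p_2$ are always transparent. Sources emit at their constant rates, apart from one initial burst of $v_1$, which $p_1$ forwards at once. Fillers therefore arrive at constant rate. They are served on arrival, and we omit them below.

Suppose that the only backlog is an amount $m>0$ of $v_1$ and $v_2$ at $b$, as is the case after the initial burst. Let $\theta=\delta/(\delta+\varepsilon)$.

*Phase A.* Nodes $p_1,p_2$ are transparent. Node $b$ holds $u_1$, serves $u_2$ on arrival, and serves $v_1,v_2$ at total rate $1+\delta$. These two flows arrive at total rate $1-\varepsilon$, so their backlog vanishes after a time $m/(\delta+\varepsilon)$. Node $b$ then holds $\theta m$ of $u_1$.

*Phase B.* Node $b$ holds $u_2$, serves $v_1,v_2$ on arrival, and serves $u_1$ at rate $2\delta+\varepsilon$. Node $p_1$ serves $v_1$ on arrival and $u_1$ at rate $\delta+\varepsilon$, while $p_2$ is transparent. After a time $\theta m/(\delta+\varepsilon)$, no data of $u_1$ remains at $b$. Node $b$ now holds $\theta^2m$ of $u_2$, and $p_1$ holds $\theta^2m$ of $u_1$.

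*Phase C.* Node $b$ releases its backlog and becomes transparent. Each $p_i$ holds $v_i$ and serves $u_i$ at rate $1$. Both $u_i$ backlogs vanish after a time $\theta^2m/(1-\delta)$. Nodes $p_1,p_2$ then release their data to $b$.

Each node works at its full rate whenever it is backlogged, so the trajectory is admissible. We are back in the initial state, with $m$ multiplied by $\theta^2(1-\varepsilon)/(1-\delta)$. This factor exceeds one, because
$$\theta^2(1-\varepsilon)\ge(1-\delta/2)(1-\delta^2/4)>1-\delta.$$
Repeating the cycle proves the lemma. ∎

### B. Two Levels for a Slow Backbone

In this example, the four flows together have a higher rate than is left for them at $p_1$. When the backbone contains a slowest node, this cannot happen to backward flows that have the top level to themselves.

**Theorem 3 (Two-Level Plan).** *Suppose that $R^{b_k}\le R^n$ for every node $n$. Then giving level $0$ to the backward flows and level $1$ to all other flows is an oblivious plan.*

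*Proof.* Read the list (1), with each ring in its own order, as a single cycle through all nodes. This is an Euler tour of the network. The path of a backward flow is a subsequence of the arc of this cycle that joins its first node to its last. That arc repeats no node, because the destination ring precedes the source ring in (1).

Take any trajectory of level $0$. Extend each flow to its whole arc, letting it cross the added nodes instantaneously. At each node, the level-$0$ backlog is unchanged, and the output over any interval can only increase. Thus the strict service curves of level $0$, which have rates $R^n$, remain valid.

We have obtained a trajectory of a single ring. All backward flows cross $b_k$, so their total rate is below $R^{b_k}$, and hence below every $R^n$. Theorem 1 bounds their backlogs. Level $1$ is safe by Lemma 1. ∎

*For example, with three equal-rate rings, the flows $2\to1$, $3\to1$ and $3\to2$ receive level $0$. The network is then stable at any utilization below one.*

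### C. The Cost of a Fast Backbone

The hypothesis of Theorem 3 cannot be relaxed by any factor.

**Theorem 4 (Size of Oblivious Plans).** *Let $k\ge4$ and $M_j\ge3$ for all $j$. Let all peripheral nodes have rate $R$ and all backbone nodes rate $\kappa R$. Let $NP$ be the smallest number of levels of an oblivious plan in the fluid model.*

*(i) If $\kappa\le1$, then $NP=2$.*

*(ii) If $\kappa>1$, then*
$$NP\le\lceil\log_2k\rceil+1\qquad\text{and}\qquad k\le2^{NP}+3(\lceil\kappa\rceil+1)NP.$$
*In particular, for fixed $\kappa>1$ and all large $k$, $\;|NP-\lceil\log_2k\rceil|\le1$.*

The proof is in Appendix A. Note that a faster backbone admits more locally stable traffic, all of which the plan must handle.

***Any partition of all paths into safe sets is an oblivious plan. Hence no method based on acyclic layers can achieve a number of levels independent of $k$.***

## VI. Traffic-Aware Priority Assignment

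To reach a constant number of levels, we keep some cyclic dependencies. We place most of the backward traffic in a few safe levels of low priority. The remaining flows receive high priority, so the capacity used by the safe levels is available to them as slack.

### A. Stability Condition for Light Backward Traffic

**Lemma 3.** *Let $G$ be a locally stable set of backward flows, alone in the network and in one level. Let $\mathrm{in}_j$ and $\mathrm{out}_j$ be its total rates to and from ring $j$. Define the slacks*
$$s_0=\min_jR^{b_j}-\rho(G),\qquad s_j=\min_{n\in\text{ring }j}\big(R^n-\rho(G^n)\big).$$
*Suppose that $s_0\ge5\rho(G)$ and that one of the following holds:*

*(I) $\mathrm{in}_j\le s_j/2$ for every ring $j$;*

*(O) $\mathrm{out}_j\le s_j/2$ for every ring $j$.*

*Then $G$ has bounded backlogs.*

The proof is in Appendix B. Condition (I) gives a contraction for the largest delay in a ring, and condition (O) gives one for a rate-weighted sum of these delays. Since the two quantities differ, we use the two conditions in different levels.

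### B. Ten Levels for Arbitrary Rates

With arbitrary node rates, each node of a ring needs slack at its own scale, which gives an unbounded number of requirements per ring. The main step is to reduce them to two.

**Theorem 5 (Ten-Level Assignment).** *Every locally stable network of Section III is stabilized by an assignment with at most ten levels. The assignment depends only on the paths, the flow rates and the position of a slowest backbone node.*

*Proof.* Local and forward flows receive level $9$. In Steps 1 to 3, all flows considered are backward.

*Step 1: two weightings per ring.* Fix a ring $j$. Let $I(x)$ and $O(x)$ be the total rates, at node $(j,x)$, of the flows to $j$ and from $j$. The function $I$ is non-increasing and $O$ is non-decreasing. Hence the positions where $I(x)>O(x)$ form a prefix $1,\dots,x_j$, possibly with $x_j=0$. Define
$$c_j=\max_x\min\{I(x),O(x)\}.$$

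Call a flow to $j$ *deep* if it uses a position $x>x_j$ of ring $j$. Call a flow from $j$ *early* if it uses a position $x\le x_j$ of ring $j$. The deep flows, if any, have total rate $I(x_j+1)$, and the early flows, if any, have total rate $O(x_j)$. Each of these numbers equals $\min\{I,O\}$ at its position, so it is at most $c_j$.

Distribute a total weight $c_j$ among the flows to $j$. Take them by decreasing last position, and give each flow its full rate as weight until the total is reached. One flow may receive only part of its rate, and later flows receive zero. This is possible because $I(1)\ge c_j$. The flows to $j$ that cross position $x$ then carry the *in-weight* $\min\{I(x),c_j\}$.

Symmetrically, distribute an *out-weight* $c_j$ among the flows from $j$, by increasing first position. These weights have two properties.

- **(a)** The in-weight of a deep flow equals its rate, and so does the out-weight of an early flow.
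- **(b)** Every node of ring $j$ is crossed by all of the in-weight or by all of the out-weight.

Property (a) holds because the deep flows and the early flows each have total rate at most $c_j$. For (b), let $x^*$ attain the maximum defining $c_j$. Then $I(x)\ge c_j$ for $x\le x^*$, and $O(x)\ge c_j$ for $x\ge x^*$.

*Step 2: twenty colors.* We color the rings by two greedy passes in opposite directions, a device used for majority colorings in [19].

First, for $j=k,\dots,1$, choose $\chi_1(j)$ among five colors. The flows to $j$ come from rings that are already colored, and we group them by the color of their source. At most two groups have in-weight greater than $c_j/3$. Among the other colors, of which there are at least three, choose one whose group has the smallest total rate. After this pass, the flows whose two ends agree in $\chi_1$ carry at most one third of the backward rate.

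Second, for $j=1,\dots,k$, choose $\chi_2(j)$ among four colors. Group the flows from $j$ by the color $\chi_2$ of their destination, which is already chosen. At most two groups have out-weight greater than $c_j/3$. Among the other colors, of which there are at least two, choose one that minimizes the rate of the flows in its group whose ends agree in $\chi_1$.

Let $\chi=(\chi_1,\chi_2)$, and let $H$ be the set of flows whose two ends have the same color $\chi$. We have obtained:

- **(c)** At each ring $j$, the set $H$ has in-weight at most $c_j/3$ and out-weight at most $c_j/3$.
- **(d)** The set $H$ carries at most $\frac13\cdot\frac12$ of the backward rate, so $\rho(H)<R^{b_k}/6$.

*Step 3: the levels.* Following the classical arc-coloring construction [16], identify the $20$ colors with the three-element subsets of $\{3,\dots,8\}$. For a flow from $i$ to $j$ outside $H$, the set $\chi(i)\setminus\chi(j)$ is nonempty. We assign the levels as follows.

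| Level | Flows |
|---|---|
| $0$ | deep flows of $H$ |
| $1$ | early flows of $H$ that are not deep |
| $2$ | remaining flows of $H$ |
| $\ell\in\{3,\dots,8\}$ | flows $i\to j$ outside $H$ with $\ell=\min(\chi(i)\setminus\chi(j))$ |
| $9$ | local and forward flows |

*Step 4: stability.* Weights never exceed rates. By (b) and (c), every node $n$ of ring $j$ therefore carries flows outside $H$ with total rate at least $2c_j/3$. Local stability gives
$$R^n-\rho(H^n)>2c_j/3.$$

We apply Lemma 3 to level $0$, and then to level $1$ with its left-over rates. These levels are disjoint subsets of $H$. So in both cases $s_j\ge2c_j/3$ and, by (d),
$$s_0\ge R^{b_k}-\rho(H)\ge5\rho(H).$$

All flows of level $0$ are deep, so (a) and (c) give $\mathrm{in}_j\le c_j/3$, and (I) holds. All flows of level $1$ are early, so (a) and (c) give $\mathrm{out}_j\le c_j/3$, and (O) holds. Both levels are stable.

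Level $2$ is separated by the positions $x_j$. In a level $\ell\in\{3,\dots,8\}$, every source ring has $\ell$ in its color and no destination ring does, so this level is also separated. By Lemma 1, levels $2$ to $9$ are safe, which completes the proof. ∎

*As an example of Step 1, take $I=(9,4,1,0)$ and $O=(0,2,3,8)$. Then $x_j=2$ and $c_j=2$. The deep flows have total rate $1$, and the early flows have total rate $2$.*

With bucket sorting by position, the assignment takes a number of arithmetic operations linear in the number of nodes and flows.

### C. Special Case: Uniform Peripheral Rings

**Theorem 6 (Six-Level Assignment).** *If all nodes of each peripheral ring $j$ have a common rate $R_j$, then every locally stable set of flows is stabilized by an assignment with at most six levels. The rates $R_j$ and the backbone rates are arbitrary.*

*Proof.* We use the local optimality argument of Lovász [20]. Color the rings with six colors so as to minimize $\rho(H)$, where $H$ is the set of backward flows whose ends have the same color.

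Recoloring one ring cannot decrease $\rho(H)$. Hence, at each ring $j$, the set $H$ carries at most one sixth of the backward rate to or from $j$. Summing over $j$ gives $\rho(H)<R^{b_k}/6$, so $s_0\ge5\rho(H)$.

The flows to $j$ all cross $(j,1)$, and the flows from $j$ all cross $(j,M_j)$. Their combined rate is therefore below $2R_j$. For $H$, this gives $\mathrm{in}_j+\mathrm{out}_j<R_j/3$ and $s_j>2R_j/3$. Thus (I) holds, and $H$ is stable at level $0$.

Identify the six colors with the two-element subsets of $\{1,2,3,4\}$. As in Step 3, divide the other backward flows into the separated levels $1$ to $4$. Give level $5$ to the local and forward flows. ∎

***On the fast-backbone networks of Theorem 4, knowing the flow rates reduces the number of levels from about $\log_2k$ to at most six.***

## VII. Conclusion

A bounded number of fixed priority levels gives a backbone with peripheral rings the same stability condition as a single ring, without regulators or rerouting. Two levels suffice when the backbone contains a slowest node. In general, ten suffice if the flow rates are known, whereas a path-based plan can require logarithmically many.

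These results guarantee finite delays, and do not address given deadlines. We have not determined the best constant in Theorem 5, which lies between two and ten. Flows multicast to several rings and deeper hierarchies of rings also remain open.

## Appendix A: Proof of Theorem 4

Take $R=1$. The upper bounds follow from Theorem 3 and Corollary 1. For $i>j$, let $P(i,j)$ be the backward path from node $(i,2)$ to node $(j,2)$. We apply Lemma 2 with $b=b_k$.

**(i)** We show that one level is not enough. Let $\delta=1/4$ and $\lambda=\kappa/2$. Route $u_1,v_1,u_2,v_2$ on $P(4,2),P(2,1),P(4,3),P(3,1)$, with $p_1=(2,2)$ and $p_2=(3,2)$. Add a filler of rate $\kappa/4$ on $P(4,1)$, and a one-node local filler of rate $1-\lambda$ at each $p_i$.

The inter-ring flows have total rate $\kappa-\lambda\varepsilon<\kappa\le1$, so the backbone and rings $1$ and $4$ are locally stable. Rings $2$ and $3$ carry at most $1-\lambda\varepsilon$ and $1-\lambda/2$, respectively. The traffic is thus locally stable, and Lemma 2 shows that it is unstable.

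**(ii)** Fix an oblivious plan with $NP$ levels, and let $q=\lceil\kappa\rceil$. A *relay* of level $\ell$ is a triple of rings $i>j>h$ such that $P(i,j)$ and $P(j,h)$ both have level $\ell$.

We claim that no level has $q+2$ pairwise disjoint relays. Suppose otherwise, and take $\lambda=1$ and $\delta=\min\{1/4,(\kappa-1)/2\}$. For $r=1,2$, route $u_r$ on $P(i,j)$ and $v_r$ on $P(j,h)$, where $(i,j,h)$ is the $r$-th relay, and set $p_r=(j,2)$. On the first path of each of the other $q$ relays, put a filler of rate $(\kappa-1-2\delta)/q<1$, omitting it if this rate is zero.

The total rate is $\kappa-\varepsilon$, so the backbone is locally stable. Since the relays are disjoint, each peripheral ring carries a total rate below $1$. All flows have the same level, so Lemma 2 contradicts the definition of the plan. This proves the claim.

Choose a maximal family of disjoint relays in each level, and delete all their rings. At most $3(q+1)NP$ rings are deleted, and no relay remains. For each remaining ring $j$, let $S_j$ be the set of levels of the paths $P(j,h)$, over the remaining rings $h<j$.

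If $i>j$ both remain, the level of $P(i,j)$ belongs to $S_i$. It does not belong to $S_j$, since this would give a relay. The sets $S_j$ are therefore distinct, as in the arc-coloring bound of [16], so at most $2^{NP}$ rings remain. This proves the second inequality of (ii).

For fixed $\kappa$ and large $k$, the upper bound on $NP$ gives $3(q+1)NP\le k/2$. Hence $2^{NP}\ge k/2$, and $NP\ge\lceil\log_2k\rceil-1$. ∎

## Appendix B: Proof of Lemma 3

The proof combines Time Stopping [6] with the backward construction of backlogged periods used in [18] and [1]. Assume that $G$ is nonempty, write $\rho=\rho(G)$, and let $i(f)$ be the source ring of $f$. All slacks are positive.

Fix a trajectory and a horizon $t^*>0$. For $j\ge1$, let $\Delta_j$ be the smallest $d\ge0$ such that, for every leg in ring $j$ and every $t\le t^*$, the output of the leg at time $t$ is at least its input at time $t-d$. Define $\Delta_0$ in the same way for the backbone legs. These minima exist by left-continuity and are at most $t^*$. We bound them independently of $t^*$ and of the trajectory.

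**Backward construction.** Take consecutive nodes $n_1,\dots,n_m$ and a time $t\in\,]0,t^*]$. Set $t_{m+1}=t$. For $x=m,\dots,1$, let $t_x$ be the last time, not later than $t_{x+1}$, at which $n_x$ is empty. Write $\tau_x=t_{x+1}-t_x$ and $\tau=t-t_1$. The strict service curves give
$$\sum_xR^{n_x}(\tau_x-T^{n_x})\le\sum_fS_f,\qquad S_f=\sum_{x:\,f\in G^{n_x}}\big(D_f^{n_x}(t_{x+1})-D_f^{n_x}(t_x)\big).\tag{2}$$

Suppose that $f$ crosses $n_x,\dots,n_y$ successively, which we call a *run*. Each $n_z$ is empty at $t_z$, so the contribution of the run to $S_f$ telescopes to
$$D_f^{n_y}(t_{y+1})-A_f^{n_x}(t_x).\tag{3}$$
This contribution is nonnegative, and therefore
$$D_f^{n_y}(t)\ge A_f^{n_x}(t-\tau).\tag{4}$$

**Peripheral rings.** Apply the construction to $(j,1),\dots,(j,M_j)$. Each leg in this ring is a run. For a flow from $j$, expression (3) is at most $\sigma_f+\rho_f(\tau_x+\dots+\tau_y)$. For a flow to $j$, we have
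$$A_f^{n_1}(t_1)\ge A_f(t_1-\Delta_0-\Delta_{i(f)}),$$
so the same bound holds with the additional term $\rho_f(\Delta_{i(f)}+\Delta_0)$.

Substitute these bounds into (2) and move the terms in $\tau_x$ to the left. Each $\tau_x$ then has a coefficient of at least $s_j$. This bounds $\tau$ for every $t\le t^*$, and (4) gives
$$s_j\Delta_j\le C_j+\sum_{f\text{ to }j}\rho_f(\Delta_{i(f)}+\Delta_0),\tag{5}$$
where $C_j=\sum_{f\text{ to or from }j}\sigma_f+\sum_{n\in\text{ring }j}R^nT^n$.

**Backbone.** Fix $g\in G$. Apply the construction to the $k$ backbone nodes, starting at the first one on the path of $g$. The backbone leg of $g$ is then a run.

The backbone leg of any flow $f$ forms one or two runs. If there are two, the run $n_1,\dots,n_y$ is the end of the leg, and the run $n_x,\dots,n_k$, with $x>y$, is its beginning. Node $n_x$ is upstream of $n_y$ on the path of $f$, and $t_{y+1}\le t_x$. Hence $D_f^{n_y}(t_{y+1})\le A_f^{n_x}(t_x)$, and adding the two contributions gives
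$$S_f\le D_f^{n_k}(t)-A_f^{n_1}(t_1).$$

In both cases, $S_f$ is at most $A_f(t)$ minus the output of the backbone leg at time $t_1$. Thus
$$S_f\le\sigma_f+\rho_f(\tau+\Delta_{i(f)}+\Delta_0).$$

Define
$$W=\sum_f\rho_f\Delta_{i(f)}=\sum_{j\ge1}\mathrm{out}_j\Delta_j,\qquad C_0=\sum_f\sigma_f+\sum_jR^{b_j}T^{b_j}.$$
Inequality (2) yields $s_0\tau\le C_0+W+\rho\Delta_0$. Applying (4) for every $g$ and $t$, we obtain the same bound for $s_0\Delta_0$. Since $s_0\ge5\rho$,
$$4\rho\Delta_0\le C_0+W.\tag{6}$$

**Case (I).** Let $\Delta=\max_{j\ge1}\Delta_j$, so that $W\le\rho\Delta$. By (5) and (6),
$$\Delta\le\max_{j\ge1}\frac{C_j}{s_j}+\frac{\Delta+\Delta_0}{2}\le\max_{j\ge1}\frac{C_j}{s_j}+\frac{C_0}{8\rho}+\frac58\Delta.$$
This bounds $\Delta$, and (6) then bounds $\Delta_0$.

**Case (O).** Summing (5) over the rings and using (6),
$$W\le\frac12\sum_{j\ge1}s_j\Delta_j\le\frac12\Big(\sum_{j\ge1}C_j+W+\rho\Delta_0\Big)\le\frac12\sum_{j\ge1}C_j+\frac{C_0}{8}+\frac58W.$$
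This bounds $W$. Then (6) bounds $\Delta_0$, and (5) gives $s_j\Delta_j\le C_j+W+\rho\Delta_0$ for each $j$.

In both cases, the bounds depend neither on the horizon nor on the trajectory. The backlog of a flow from $i$ to $j$ is at most $\sigma_f+\rho_f(\Delta_i+\Delta_0+\Delta_j)$, so it is bounded. ∎
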